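# DASK: Minimax Optimal Aggregation of Learned Kernels for Two-sample and Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel two-sample and independence tests often combine $c$ kernels by whitening their $U$-statistics. The DUAL test of Zhou et al. does this with learned kernels. It has finite-sample level and, under a sign-alignment assumption, is consistent against fixed alternatives. We replace its testing stage by a trimmed and debiased statistic that keeps the level, needs no such assumption, and has a finite-sample power guarantee for every kernel set. Let $\rho^*$ be the best signal-to-noise ratio of a kernel in the *linear span* of the set, and let $\delta\le 1$ bound the pointwise departure from the null. The level-$\alpha$ test has any prescribed constant power once
$$n\rho^*\gtrsim c^{1/4}\sqrt{\log(8/\alpha)}+\log(8/\alpha)+\delta^2\sqrt c .$$
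A matching lower bound shows that this is minimax optimal in $n$, $c$, $\alpha$ and $\delta$ simultaneously, for both problems. We also prove that DUAL can have trivial power whenever $n\rho^*=o(\sqrt c)$, even as $\delta\to0$. For nearby distributions, the price of aggregation therefore falls from $c^{1/2}$ to the optimal $c^{1/4}$.

## 1 Introduction

The Maximum Mean Discrepancy (MMD) [2] and the Hilbert–Schmidt Independence Criterion (HSIC) [3] give general tests for equality of distributions and for independence. Their power depends strongly on the kernel, so it is common to use several kernels at once. DUAL [1] learns $c$ kernels on a training sample, whitens their $U$-statistics on a testing sample, and keeps the coordinates whose signs agree across the two samples. Its main theorem [1, Theorem 1] gives finite-sample level. It also gives power tending to one for a fixed alternative and a fixed set of characteristic kernels. The latter result needs a nonsingular covariance matrix and at least one correct training sign.

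**Related works.** Whitening across kernels is due to Chatterjee and Bhattacharya [4]. They derive limit laws for fixed $c$ and consistency for growing $c$. Finite-sample results mostly compare an aggregated test with its best *single* component, at a price logarithmic in $c$ [5–8]. The recent rank-fusion test of English et al. [9] is also of this type. The power conditions of MMD-FUSE [10] allow mixtures of kernels. However, they compare the mixture's MMD with a uniform bound on the kernels, so they do not reflect the variance removed by mixing. Gretton et al. [11] and Kübler et al. [12] optimize combinations of a fixed number of asymptotically normal linear-time statistics. Spectral regularization [13] whitens the features of one kernel. In regression, the optimal prices of linear and convex aggregation are classical [14]. We know of no counterpart for quadratic-time kernel tests.

**Motivations.** Diverse kernels are useful because a combination can be much better than each member. Combining $c$ uncorrelated kernels of equal quality multiplies the signal-to-noise ratio by $\sqrt c$. Neither consistency nor comparison with the best single kernel measures this gain. We ask how many more samples a test needs to compete with the best combination when that combination is unknown.

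**Contributions.** We propose *Debiased Aggregation over the Span of Kernels* (DASK) and show that the answer is
$$\Psi(c,\alpha,\delta)=c^{1/4}\sqrt{\log(8/\alpha)}+\log(8/\alpha)+\delta^2\sqrt c. \tag{1}$$

- Theorem 1 gives finite-sample level, and power once $n\rho^*\gtrsim\Psi$. It assumes nothing about signs, covariance eigenvalues, characteristicness or the size of $c$. The test does not use $\delta$, and $\delta=1$ covers all distributions.
- Theorem 3 shows that no test improves any term of (1).
- Theorem 4 shows that the statistic of DUAL cannot attain (1), for any choice of signs.

## 2 Preliminaries

Kernels are bounded, measurable and positive semidefinite. Their bounds enter none of our estimates. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product and $\mathsf D_x$ for the point mass at $x$.

The testing sample $W=(w_1,\dots,w_n)$ is i.i.d. with law $\mathbb W$. Each $w$ defines a signed measure $m_w$, and we set
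$$h_\kappa(w,w')=\iint\kappa\,dm_w\,dm_{w'},\qquad U_n^\kappa=\frac1{n(n-1)}\sum_{i\ne j}h_\kappa(w_i,w_j).$$
The function $h_\kappa$ is positive semidefinite and depends linearly on $\kappa$.

**Two-sample Test with MMD.** Here $w=(x,y)\sim\mathbb P\times\mathbb Q$, the null hypothesis is $\mathbb P=\mathbb Q$, and $m_w=\mathsf D_x-\mathsf D_y$. Let $\sigma$ exchange $x$ and $y$.

**Independence Test with HSIC.** As in [1, 7], $w$ consists of two independent draws $(x_1,y_1),(x_2,y_2)$ from a joint law, and $m_w=\frac12(\mathsf D_{x_1}-\mathsf D_{x_2})\otimes(\mathsf D_{y_1}-\mathsf D_{y_2})$. The null hypothesis is independence. Let $\sigma$ exchange $y_1$ and $y_2$.

**Symmetry.** In both problems $h_\kappa(\sigma w,w')=-h_\kappa(w,w')$. Put $\overline{\mathbb W}=(\mathbb W+\mathbb W\circ\sigma)/2$. Then
$$d\mathbb W=(1+f)\,d\overline{\mathbb W},\qquad f\circ\sigma=-f,\qquad |f|\le1,$$
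and $f=0$ under the null. The parameter $\delta$ is a bound on $|f|$. We have $f=\tanh\big(\frac12\log\frac{d\mathbb W}{d(\mathbb W\circ\sigma)}\big)$. Hence $|f|\le t$ if $|\log(d\mathbb P/d\mathbb Q)|\le t$. Likewise, $|f|\le 2t$ if the log density of the joint law relative to the product of its marginals lies in $[-t,t]$.

**Signal-to-noise ratio.** For $\mathcal K=\{\kappa_1,\dots,\kappa_c\}$ and independent $w,w'\sim\mathbb W$, define, with $0/0=0$,
$$\rho(\kappa)=\frac{E\,h_\kappa(w,w')}{\sqrt{E\,h_\kappa(w,w')^2}},\qquad \rho^*(\mathcal K)=\sup\{\rho(\kappa):\ \kappa\in\operatorname{span}\mathcal K\text{ is a kernel}\}.$$
The numerator is the squared MMD or the HSIC. Up to a constant factor, $n\rho(\kappa)$ is the mean of $U_n^\kappa$ divided by the standard deviation of its wild bootstrap version. The supremum covers all convex combinations, and all signed combinations that remain positive semidefinite. By symmetry,
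$$Eh_\kappa=\iint h_\kappa(w,w')f(w)f(w')\,d\overline{\mathbb W}\,d\overline{\mathbb W},\qquad Eh_\kappa^2=\iint h_\kappa^2\,d\overline{\mathbb W}\,d\overline{\mathbb W}. \tag{2}$$
Thus $\rho^*\le\delta^2$ whenever $|f|\le\delta$.

## 3 Motivation

Let $\mathbf U_n=(U_n^{\kappa_a})_{a\le c}$, and let $\widehat\Sigma$ estimate the null covariance of $n\mathbf U_n$ from resampled data. Given training signs $F\in\{\pm1\}^c$, the statistic of DUAL is
$$\mathcal T_F=\big|\big(F\odot n\widehat\Sigma^{-1/2}\mathbf U_n\big)_+\big|^2. \tag{3}$$
It does need a sign assumption. If $c=1$, $F=-1$ and $Eh_{\kappa_1}>0$, then $\mathcal T_F=0$ with probability tending to one. The next two paragraphs informally describe a second difficulty.

**Uncorrelated coordinates can still fluctuate together.** Under the null, whitened $U$-statistics behave like quadratic forms in a standard Gaussian vector $\zeta$. The forms $\zeta_1\zeta_a$ are uncorrelated, but their squares sum to about $c\zeta_1^2$. The signal adds about $(n\rho^*)^2$, so it stays hidden until $n\rho^*\approx\sqrt c$.

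**The excess noise comes from repeated indices.** The squared norm is a sum over quadruples of observations. Quadruples of distinct indices contribute null fluctuations of order only $\sqrt c$, which suggests discarding the others, as Chen and Qin [15] do for means. Here, however, the discarded terms may carry signal. We therefore separate the few directions that many kernels share, and use a second statistic to cover what is removed.

## 4 Aggregating $U$-Statistics with Trimming and Debiasing

**Whitening.** Let $H_a$ be the $n\times n$ matrix with entries $h_{\kappa_a}(w_i,w_j)\mathbf 1\{i\ne j\}$. Gram–Schmidt in the Frobenius inner product gives an orthonormal basis $A_1,\dots,A_r$ of their span, with $r\le c$. Linearly dependent kernels simply reduce $r$.

**Trimming.** Let $M=\sum_aA_a^2$. Let $\Pi$ be the projector onto the eigenspaces of $M$ with eigenvalue above $\sqrt c$, and put $\Pi^\perp=I-\Pi$. Let $R_a$ be $\Pi^\perp A_a\Pi^\perp$ with its diagonal set to zero, and define
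$$N=\Pi+c^{-1/2}\sum_aR_a^2 .$$

**Debiasing.** For $z\in\mathbb R^n$, let
$$p_2(z)=\sum_{i\ne j}N_{ij}z_iz_j,\qquad p_4(z)=\sum_a\ \sum_{i,j,k,l\text{ distinct}}(R_a)_{ij}(R_a)_{kl}\,z_iz_jz_kz_l,$$
$$Z_W(z)=\max\big\{|p_2(z)|,\ |p_4(z)|^{1/2}\big\}.$$
Sorting the terms of $(z^\top R_az)^2$ by the number of shared indices gives
$$p_4(z)=\sum_a\Big[(z^\top R_az)^2-4\sum_iz_i^2(R_az)_i^2+2\sum_{i,j}(R_a)_{ij}^2z_i^2z_j^2\Big]. \tag{4}$$
Each evaluation therefore costs $O(cn^2)$.

## 5 Two-sample and Independence Testing with Learned Kernels

### 5.1 Learning the Kernels

Any procedure run on an independent training sample may supply $\mathcal K$, including that of DUAL. As in [1], we condition on the training sample and treat $\mathcal K$ as given. Our constants are absolute, so both $\mathcal K$ and $c$ may change with $n$.

### 5.2 Testing with the Best Kernel in the Span

**Wild bootstrap.** Draw i.i.d. weights $\xi_1,\dots,\xi_n\sim\mathcal N(1,1)$ and independent Rademacher vectors $\epsilon^1,\dots,\epsilon^B$. Set $\mathcal T=Z_W(\xi)$ and $\mathcal T^b=Z_W(\epsilon^b\odot\xi)$. DASK rejects when
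$$1+\#\{b:\mathcal T^b\ge\mathcal T\}\le\alpha(B+1). \tag{5}$$
The Gaussian weights make it unlikely that the signal in $p_2$ or $p_4$ is cancelled by noise.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds in both problems, for every set $\mathcal K$ of $c\ge1$ kernels, every $\alpha\in(0,1)$ and every $B\ge1/\alpha-1$.*

*(i) Under the null hypothesis, the test (5) rejects with probability at most $\alpha$.*

*(ii) Let $\beta\in(0,1)$ and $\delta\in[0,1]$. If*
$$n\rho^*(\mathcal K)\ge C\beta^{-3}\,\Psi(c,\alpha\beta,\delta),$$
*then the type-II error is at most $\beta+n\,\mathbb W(|f|>\delta)$. In particular, it is at most $\beta$ if $|f|\le\delta$.*

**Remark 1.** Taking $\delta=1$, the power tends to one along any sequence of alternatives and kernel sets with $n\rho^*/\sqrt c\to\infty$. For a fixed alternative, it suffices that $c=o(n^2)$ and that the sets contain one fixed characteristic kernel. So DASK satisfies both conclusions of [1, Theorem 1], without its sign and covariance assumptions.

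A union bound adds selection among subsets of kernels and makes the dependence on $\beta$ nearly logarithmic.

**Corollary 2.** *Let $\mathcal K_j\subseteq\mathcal K$ have weights $\pi_j>0$ with $\sum_j\pi_j\le1$. Split $W$ into $m=\lceil\log_2(1/\beta)\rceil$ blocks of size $\lfloor n/m\rfloor$. On each block, run DASK with each $\mathcal K_j$ at level $\alpha_j=\pi_j\alpha/m$, using fresh randomness and $B\ge 1/\alpha_j-1$. Reject if any run rejects. This test has level $\alpha$. If $|f|\le\delta$, it has power at least $1-\beta$ provided that, for some $j$,*
$$\lfloor n/m\rfloor\,\rho^*(\mathcal K_j)\ge8C\,\Psi(|\mathcal K_j|,\alpha_j/2,\delta).$$

*Proof.* The levels sum to at most $\alpha$. By Theorem 1, each of the $m$ independent runs with $\mathcal K_j$ rejects with probability at least $1/2$. ∎

For example, give weight $1/2$ to $\mathcal K$ and $1/(2c)$ to each singleton. At fixed $\alpha$ and $\beta$, one test then pays $O(\log 2c)$ against the best single kernel, as in [5–8], and $O(c^{1/4}+\delta^2\sqrt c)$ against the best combination.

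## 6 Optimality and Comparison

### 6.1 Lower Bounds for All Tests

**Theorem 3.** *There is an absolute constant $a_0>0$ such that the following holds in both problems, for every $c\ge4$.*

*(i) There is a set $\mathcal K$ of $c$ characteristic kernels with this property. For all $n$, $\delta\in(0,1]$ and $\alpha\in(0,1/8]$, every level-$\alpha$ test has power below $1/2$ against some alternative with*
$$|f|\le\delta,\qquad \rho^*(\mathcal K)\ge a_0\min\{\delta^2,\ \Psi(c,\alpha,\delta)/n\}.$$

*(ii) There is a set of at most $c$ kernels with this property. If in addition $n\delta^2\ge2\sqrt c$, every such test has power below $1/2$ against some alternative with $|f|\le\delta$ and $n\rho(\kappa)\ge c^{1/4}/6$, where $\kappa$ is a convex combination of the kernels.*

Recall that $\rho^*\le\delta^2$. For fixed $\beta\le1/2$, Theorems 1 and 3 therefore identify the minimax separation in $\rho^*$, in the worst case over kernel sets, as $\min\{\delta^2,\Psi/n\}$ up to constants. At fixed $\alpha$, the price is $c^{1/4}$ for $\delta\le c^{-1/8}$ and rises to $c^{1/2}$ at $\delta=1$. By part (ii), the factor $c^{1/4}$ is needed even for convex combinations.

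### 6.2 Comparison with DUAL

**Theorem 4.** *Fix $\alpha$, $B$ and positive numbers $\Delta_c=o(\sqrt c)$. For each $c\ge3$ there are $c$ characteristic kernels with nonsingular null covariance, a sample size $n$ and a two-sample alternative such that*
$$|f|\le1/c,\qquad n\rho^*(\mathcal K)\ge\Delta_c,\qquad \max_an\rho(\kappa_a)\le1/c,$$
*and the wild bootstrap test based on (3) satisfies*
$$\limsup_{c\to\infty}\ \max_{F\in\{\pm1\}^c}\Pr(\text{reject})\le\alpha .$$
*The same holds without selection, that is, for the statistic $|n\widehat\Sigma^{-1/2}\mathbf U_n|^2$.*

If also $\Delta_c/c^{1/4}\to\infty$, the power of DASK tends to one on these instances. Guarantees stated through the best single kernel say nothing about them.

### 6.3 Computational Analysis

DASK costs $O(cn^3+c^2n^2+Bcn^2)$ operations. The cubic term comes from trimming and is paid once. It does not appear in the cost of DUAL.

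## 7 Conclusions

We determined the price of competing with the best kernel in the span of $c$ given kernels, and attained it with a test of finite-sample level. The results concern the testing stage and do not assess the kernels that a training method returns. We have not optimized the constants, do not claim that the dependence on $\beta$ is sharp, and report no experiments. Two questions remain open: the price of convex aggregation at $\delta=1$, and whether (1) can be attained in quadratic time.

# Appendix

## A Detailed Proofs

### A.1 Detailed Proof of Theorem 1

We use two published inequalities. Let $T$ be a tensor of order $m$ and $\mathcal J$ a partition of $\{1,\dots,m\}$. Write $\|T\|_{\mathcal J}$ for the supremum of $\sum_{\mathbf i}T_{\mathbf i}\prod_{J\in\mathcal J}x^{(J)}_{\mathbf i_J}$ over arrays $x^{(J)}$ of unit Euclidean norm. Refining $\mathcal J$ cannot increase this norm.

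**Fact A** ([16, Theorem 1.4], extending [17]). *Let $z$ have independent coordinates with sub-Gaussian norm at most $L$, and let $p$ be a polynomial of degree $m$. For $q\ge2$,*
$$\|p(z)-Ep(z)\|_q\le C_m\sum_{d=1}^mL^d\sum_{\mathcal J}q^{|\mathcal J|/2}\,\|E\nabla^dp(z)\|_{\mathcal J},$$
*where $\mathcal J$ runs over the partitions of $\{1,\dots,d\}$.*

**Fact B** ([18, Theorem 8]). *Let $z$ have a log-concave law and let $p$ have degree at most $m$. For an absolute constant $C'$ and all $t>0$,*
$$\Pr(|p(z)|\le t)\le C'm\,(t/E|p(z)|)^{1/m}.$$

**Reduction to independent signs.** Draw $V=(v_1,\dots,v_n)$ i.i.d. from $\overline{\mathbb W}$, and put $\mathbf f=(f(v_i))_{i\le n}$. Given $V$, draw independent signs $s_i$ with means $\mathbf f_i$. Set $w_i=v_i$ if $s_i=1$, and $w_i=\sigma v_i$ otherwise. Since $f$ is odd, the $w_i$ are i.i.d. with law $\mathbb W$.

With $S=\operatorname{diag}(s)$ we have $H_a(W)=SH_a(V)S$. Conjugation by $S$ preserves Frobenius inner products. It also commutes with products, spectral projection and deletion of the diagonal. Hence $Z_W(z)=Z_V(s\odot z)$, so
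$$\mathcal T=Z_V(s\odot\xi),\qquad\mathcal T^b=Z_V(s\odot\epsilon^b\odot\xi). \tag{6}$$
In the rest of this subsection, all matrices and polynomials are built from $V$.

**Lemma 5.** *For every $V$ and every $u\in\mathbb R^r$:*

1. $\|\sum_au_aR_a\|_F\le|u|$ *and* $\operatorname{rank}\Pi\le\sqrt c$;
2. $\sum_aR_a^2\preceq4\sqrt c\,I$;
3. $\operatorname{tr}N\le2\sqrt c$, $\ \|N\|_{\rm op}\le5$ *and* $\|N\|_F^2\le10\sqrt c$.

*Proof.* Compression and deletion of the diagonal are Frobenius contractions, and $\operatorname{tr}M=r\le c$. This gives item 1.

Put $G_a=\Pi^\perp A_a\Pi^\perp$. For every $y$,
$$\sum_a|G_ay|^2\le y^\top\Pi^\perp M\Pi^\perp y\le\sqrt c\,|y|^2.$$
Taking $y$ to be a coordinate vector gives $\sum_a(G_a)_{ii}^2\le\sqrt c$. Item 2 now follows from $|R_ay|^2\le2|G_ay|^2+2\sum_i(G_a)_{ii}^2y_i^2$.

For item 3, use items 1 and 2, the bound $\sum_a\|R_a\|_F^2\le c$, and $\|N\|_F^2\le\|N\|_{\rm op}\operatorname{tr}N$. ∎

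**Lemma 6.** *There is an absolute constant $C_1$ such that, for every $\mathbb W$ and $q\ge2$,*
$$\Pr\big(\mathcal T^b>C_1(c^{1/4}\sqrt q+q)\mid V\big)\le e^{-q}.$$

*Proof.* Given $V$, the coordinates of $z=s\odot\epsilon^b\odot\xi$ are independent and centered. Their sub-Gaussian norm is an absolute constant.

Let $T$ have order $m$, and let $T^\circ$ keep only its entries with distinct indices. Assign each index independently and uniformly to one of $m$ classes $I_1,\dots,I_m$. Then $T^\circ=m^mE[T\,\mathbf 1_{I_1\times\dots\times I_m}]$. Restriction to a product set does not increase any partition norm, so $\|T^\circ\|_{\mathcal J}\le m^m\|T\|_{\mathcal J}$.

The polynomial $\langle T^\circ,z^{\otimes m}\rangle$ and its derivatives of order below $m$ have mean zero. Its $m$-th derivative is a sum of $m!$ index permutations of $T^\circ$. Fact A therefore gives
$$\|\langle T^\circ,z^{\otimes m}\rangle\|_q\lesssim_m\sum_{\mathcal J}q^{|\mathcal J|/2}\|T\|_{\mathcal J}.$$
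With $T=N$, Lemma 5 yields $\|p_2(z)\|_q\lesssim c^{1/4}\sqrt q+q$.

Now take $T=\sum_aR_a\otimes R_a$. By Lemma 5, the Gram matrix of the $R_a$ is at most $I_r$. We distinguish partitions by their number of blocks.

- *One or two blocks.* Here $\|T\|_{\mathcal J}^2\le\|T\|_F^2=\sum_{a,b}\langle R_a,R_b\rangle^2\le c$.
- *Three blocks.* One block is a singleton, and by the symmetries of $T$ we may take it to be $\{1\}$. Then
$$\|T\|^2_{\mathcal J}\le\sup_{|y|=1}\sum_j\Big\|\sum_a(R_ay)_jR_a\Big\|_F^2\le\sup_{|y|=1}\sum_a|R_ay|^2\le4\sqrt c .$$
- *Four blocks.* Here $\|T\|_{\mathcal J}\le\|T\|_{\{1,2\}\{3,4\}}\le1$.

Thus
$$\|p_4(z)\|_q\lesssim\sqrt c\,q+c^{1/4}q^{3/2}+q^2\le(c^{1/4}\sqrt q+q)^2.$$
Finally, $\|Z_V(z)\|_q\le\|p_2(z)\|_q+\|p_4(z)\|_q^{1/2}$. Markov's inequality for the $q$-th moment completes the proof. ∎

The next two lemmas carry the signal from the population to the sample, and then to the two polynomials.

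**Lemma 7.** *Let $\kappa\in\operatorname{span}\mathcal K$ be a kernel, let $\rho=\rho(\kappa)$ and $\eta\in(0,1)$, and suppose $n\rho\ge48/\eta$. Put $D=\eta n\rho/32$. With probability at least $1-3\eta$, there is a matrix $A=\sum_au_aA_a$ such that*
$$|u|\le1,\qquad\mathbf f^\top A\mathbf f\ge D,\qquad|A\mathbf f|^2\le D. \tag{7}$$

*Proof.* Scale $h=h_\kappa$ so that $Eh^2=1$. Its integral operator $\mathcal H$ on $L^2(\overline{\mathbb W})$ is positive and has norm at most one. By (2),
$$\|\mathcal Hf\|^2\le\langle f,\mathcal Hf\rangle=\rho .$$
Let $H=(h(v_i,v_j)\mathbf 1\{i\ne j\})_{i,j}$, which lies in the span of the $A_a$, and write $n_2=n(n-1)$. Since $|f|\le1$ and $n\rho\ge1$,
$$E\|H\|_F^2=n_2,\qquad E|H\mathbf f|^2\le n_2\big((n-2)\|\mathcal Hf\|^2+1\big)\le2n^3\rho,$$
$$E\,\mathbf f^\top H\mathbf f=n_2\rho,\qquad\operatorname{Var}(\mathbf f^\top H\mathbf f)\le n_2\big(4(n-2)\|\mathcal Hf\|^2+2\big)\le6n_2n\rho .$$
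By Markov's inequality, each of the bounds $\|H\|_F^2\le n^2/\eta$ and $|H\mathbf f|^2\le2n^3\rho/\eta$ fails with probability at most $\eta$. By Chebyshev's inequality, the bound $\mathbf f^\top H\mathbf f\ge n_2\rho/2$ fails with probability at most $24/((n-1)\rho)\le\eta$. When all three hold, $A=\eta H/(8n)$ satisfies (7), because $n_2\ge n^2/2$. ∎

**Lemma 8.** *Suppose that (7) holds, $\max_i|\mathbf f_i|\le\delta$ and $D\ge64\delta^2\sqrt c$. Then $p_2(\mathbf f)\ge D/32$ or $p_4(\mathbf f)\ge D^2/8$.*

*Proof.* Let $t=\mathbf f^\top N\mathbf f$. If $t\ge D/16$, then
$$p_2(\mathbf f)\ge t-\delta^2\operatorname{tr}N\ge D/16-2\delta^2\sqrt c\ge D/32 .$$

Suppose instead that $t<D/16$. The definition of $N$ gives $|\Pi\mathbf f|^2\le t$ and $\sum_a|R_a\mathbf f|^2\le\sqrt c\,t$. Since $\|A\|_{\rm op}\le1$,
$$\mathbf f^\top\Pi^\perp A\Pi^\perp\mathbf f\ge\mathbf f^\top A\mathbf f-2|\Pi\mathbf f||A\mathbf f|-|\Pi\mathbf f|^2\ge D-\frac D2-\frac D{16}.$$

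The matrix $A$ has zero diagonal, and $A-\Pi^\perp A\Pi^\perp=\Pi A+\Pi^\perp A\Pi$. Each of the last two matrices has rank at most $\sqrt c$ and Frobenius norm at most one. Each therefore has nuclear norm at most $c^{1/4}$. It follows that
$$\sum_i|(\Pi^\perp A\Pi^\perp)_{ii}|\le2c^{1/4}.$$
Deleting the diagonal thus changes the quadratic form by at most $2\delta^2c^{1/4}\le D/32$. Hence $\sum_au_a\,\mathbf f^\top R_a\mathbf f\ge13D/32$. By the Cauchy–Schwarz inequality and (4),
$$p_4(\mathbf f)\ge\Big(\frac{13D}{32}\Big)^2-4\delta^2\sqrt c\,t\ge\frac{169-4}{1024}D^2\ge\frac{D^2}8.\qquad∎$$

**Lemma 9.** *If the conclusion of Lemma 8 holds, then $\Pr(\mathcal T\le\tau\mid V)\le C_2\sqrt{\tau/D}$ for all $\tau>0$, where $C_2$ is absolute.*

*Proof.* Given $V$, the variables $z_i=s_i\xi_i$ are independent with means $\mathbf f_i$. The density of $z_i$ is proportional to $e^{-t^2/2}\chi(t)$, where $\chi(t)=\cosh t+\mathbf f_i\sinh t>0$. Since $\chi''=\chi$, the log density has second derivative $-(\chi'/\chi)^2\le0$. So $z$ is log-concave.

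Both polynomials are multilinear, so $E|p_m(z)|\ge|Ep_m(z)|=|p_m(\mathbf f)|$. If $\mathcal T\le\tau$, then $|p_2(z)|\le\tau$ and $|p_4(z)|\le\tau^2$. Apply Fact B to whichever polynomial is large at $\mathbf f$. ∎

**Proof of Theorem 1.** (i) Under the null, $\mathbf f=0$. Given $(V,\xi)$, the vectors $s,s\odot\epsilon^1,\dots,s\odot\epsilon^B$ are then i.i.d. By (6), the $B+1$ statistics are exchangeable. At most $\lfloor\alpha(B+1)\rfloor$ of them can satisfy (5) in the role of $\mathcal T$. This proves the level.

(ii) Choose a kernel $\kappa$ in the span with $\rho(\kappa)\ge\rho^*/2$, and write $\Psi=\Psi(c,\alpha\beta,\delta)$. Take $\eta=\beta/6$ in Lemma 7, so that
$$D\ge C\beta^{-2}\Psi/384.$$
For large $C$ we have $n\rho(\kappa)\ge48/\eta$ and $D\ge64\delta^2\sqrt c$. Also $|\mathbf f_i|=|f(w_i)|$. So Lemma 8 applies outside an event of probability at most $\beta/2+n\mathbb W(|f|>\delta)$.

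Put $\tau=C_1\Psi$. When Lemma 8 applies, Lemma 9 gives
$$\Pr(\mathcal T\le\tau\mid V)\le C_2\beta\sqrt{384C_1/C}\le\beta/4$$
for large $C$.

Let $k=\lfloor\alpha(B+1)\rfloor$. Since $k\ge1$, we have $k\ge\alpha(B+1)/2$. Lemma 6 with $q=\log(8/(\alpha\beta))>2$ and Markov's inequality give
$$\Pr\big(\#\{b:\mathcal T^b>\tau\}\ge k\big)\le\frac Bk\cdot\frac{\alpha\beta}8\le\frac\beta4 .$$
If $\mathcal T>\tau$ and fewer than $k$ bootstrap values exceed $\tau$, then (5) holds. Adding the three failure probabilities proves the claim. ∎

### A.2 Detailed Proof of Theorem 3

One model serves both problems. Let $\nu$ be a probability measure, and let $g$ satisfy $\int g\,d\nu=0$ and $|g|\le\vartheta\le1/2$ $\nu$-almost surely.

- For two-sample testing, take $\mathbb P=(1+g)\nu$ and $\mathbb Q=(1-g)\nu$.
- For independence testing, draw $y$ uniformly from $\{\pm1\}$ and then $x$ from $(1+yg)\nu$. Multiply every kernel on $x$ by $1+yy'$.

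In both cases the data are $2n$ labelled points, and $g=0$ is a null. The likelihood ratio against this null is $\Lambda_g=\prod_{i\le2n}(1+y_ig(x_i))$, and $E_0\Lambda_g\Lambda_{g'}=(1+\langle g,g'\rangle_\nu)^{2n}$. Let $g,g'$ be independent draws from a prior. As in the usual second-moment method [19], the Cauchy–Schwarz inequality shows that every level-$\alpha$ test satisfies
$$(\text{average power})^2\le\alpha\,E\exp\big(2n\langle g,g'\rangle_\nu\big). \tag{8}$$

**Lemma 10.** *In this model $|f|\le2\vartheta$. Let $\varphi_1,\dots,\varphi_k$ be centered and orthonormal in $L^2(\nu)$, with $g$ in their span, and let $\kappa=\sum_j\varphi_j\otimes\varphi_j$. Then $\rho(\kappa)\ge\|g\|_\nu^2/\sqrt k$ in the two-sample problem. Half this bound holds in the independence problem.*

*Proof.* In the two-sample problem,
$$f(x,y)=\frac{g(x)-g(y)}{1-g(x)g(y)}.$$
If $g(x)g(y)\le0$, the denominator is at least one. Otherwise $|f|\le4\vartheta/3$. In either case $|f|\le2\vartheta$.

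Let $\psi=\varphi(x)-\varphi(y)\in\mathbb R^k$ and $\mu=\int g\varphi\,d\nu$, so that $|\mu|=\|g\|_\nu\le1$. Then $h_\kappa=\psi^\top\psi'$, $E\psi=2\mu$ and $E\psi\psi^\top=2I+2\mu\mu^\top$. Hence $Eh_\kappa=4|\mu|^2$ and $Eh_\kappa^2=\|E\psi\psi^\top\|_F^2\le16k$.

In the independence problem, $\psi$ is replaced by $(\varphi(x_1)-\varphi(x_2))(y_1-y_2)/2$. With probability $1/2$ the labels agree, and both this vector and $f$ vanish. Otherwise both have their two-sample laws. So $Eh_\kappa$ and $Eh_\kappa^2$ are each divided by four. ∎

**Proof of (i).** Let $d\ge1$ be the largest integer with $\binom{d+2}2+1\le c$. Then $c\le\binom{d+3}2\le6d^2$. Work on $[-1,1]^d\times[-d-1,d+1]$, with coordinate vectors $\mathbf b_i$, and let $\kappa_0$ be a Gaussian kernel. Let $\mathcal K$ contain $\kappa_0$ and the kernels
$$\kappa_0(x,x')+(v^\top x)(v^\top x'),\qquad v=\mathbf b_i+\mathbf b_j,\quad 1\le i\le j\le d+1,$$
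together with further Gaussian kernels to reach size $c$. All are characteristic. Their span contains $g\otimes g$ for every linear function $g$. By Lemma 10, every linear $g$ in the model therefore has $\rho^*\ge\|g\|_\nu^2/2$.

*The first two terms of $\Psi$.* We use random sign perturbations, as in [20]. Put $\ell=\log(1/\alpha)$. Let $\nu$ be uniform on $\{\pm\mathbf b_1,\dots,\pm\mathbf b_d\}$. Let $g(x)=\vartheta\sum_{j\le d}\theta_jx_j$, with $\theta$ uniform on $\{\pm1\}^d$ and
$$\vartheta^2=\min\Big\{\frac{\delta^2}4,\ \frac{\max\{\sqrt{d\ell},\ell\}}{8n}\Big\}.$$
Then
$$E\exp(2n\langle g,g'\rangle_\nu)=\cosh(2n\vartheta^2/d)^d\le\exp\big(\min\{2n^2\vartheta^4/d,\ 2n\vartheta^2\}\big)\le\alpha^{-1/4}.$$
By (8), the average power is at most $\alpha^{3/8}<1/2$. All these alternatives have $|f|\le\delta$ and $\rho^*\ge\vartheta^2/2$.

*The third term of $\Psi$.* We hide the signal in an unknown direction of small variance. A related obstruction from unknown covariance appears in [21]. Let $\vartheta=\delta/2$, $p=\min\{1,d/(16n)\}$ and $\lambda\in(0,1]$. For $u\in[-1,1]^d$, let $\nu_u$ be the law of
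$$x=\iota\cdot(z,\ u^\top z+\lambda\theta).$$
Here $\iota\sim\mathrm{Bernoulli}(p)$, $z$ is uniform on $[-1,1]^d$, $\theta$ is a uniform sign, and the three are independent.

The linear function $g_u(x)=\vartheta(x_{d+1}-\sum_{j\le d}u_jx_j)/\lambda$ equals $\vartheta\iota\theta$ almost surely. So the alternative $(\nu_u,g_u)$ has $|f|\le\delta$ and $\rho^*\ge\delta^2p/8$, for every $\lambda$.

Draw $u$ uniformly, and compare the mixture of these alternatives with the mixture of the nulls $(\nu_u,0)$. The variables $(y_i,\iota_i,z_i)_{i\le2n}$ have the same law in both mixtures and are independent of $u$. Condition on them, and let $I=\{i:\iota_i=1\}$. By Markov's inequality, $\Pr(|I|>d)\le2np/d\le1/8$.

If $|I|\le d$, the vectors $(z_i)_{i\in I}$ are almost surely linearly independent. Then $(u^\top z_i)_{i\in I}$ has a Lebesgue density. In both mixtures, the remaining data are this vector plus an independent shift of norm at most $\lambda\sqrt d$. Translation is continuous in $L^1$, so the conditional total variation distance tends to zero as $\lambda\to0$.

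By dominated convergence, the two mixtures are within total variation distance $1/4$ for small $\lambda$. The average power is then at most $\alpha+1/4<1/2$.

Take the construction with the larger bound on $\rho^*$. Since $d\ge\sqrt{c/6}$ and $\log(8/\alpha)\le2\ell$, this proves (i).

**Proof of (ii).** Let $k=\lfloor\sqrt c\rfloor$, and let $\nu$ be uniform on $\{1,\dots,k\}\times\{\pm1\}^k$. The $k^2$ functions $\varphi_{j,l}(i,z)=\sqrt k\,\mathbf 1\{i=j\}z_l$ are centered and orthonormal. Use the kernels $\varphi_{j,l}\otimes\varphi_{j,l}$.

Draw signs $\theta_i$ and indices $l_i$ independently and uniformly. Set $g(i,z)=\vartheta\theta_iz_{l_i}$, with $\vartheta^2=k/(2n)\le\delta^2/4$. Then
$$E\exp(2n\langle g,g'\rangle_\nu)=\Big(1+\frac{\cosh1-1}k\Big)^k<2,$$
so the average power is below $1/2$ by (8). By Lemma 10, the average $\kappa$ of the $k$ kernels $\varphi_{j,l_j}\otimes\varphi_{j,l_j}$ satisfies $n\rho(\kappa)\ge\sqrt k/4\ge c^{1/4}/6$. ∎

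### A.3 Detailed Proof of Theorem 4

**The kernels.** Let $\nu$ be uniform on $\{\pm1\}^c$, and put $e_a(x)=x_a$. For $\lambda\in(0,1)$, define
$$\kappa_1=e_1\otimes e_1+\lambda^2\mathbf 1\{x=x'\},\qquad\kappa_2=\kappa_1+\lambda\,e_2\otimes e_2,$$
$$\kappa_a=(e_1+\lambda e_a)\otimes(e_1+\lambda e_a)+\lambda^2\mathbf 1\{x=x'\}\qquad(3\le a\le c).$$
These kernels are characteristic. Let $K_a$ be the operator of $\kappa_a$ compressed to the finite-dimensional space $L_0^2(\nu)$ of centered functions.

As $\lambda\to0$, the operators $K_1$, $(K_2-K_1)/\lambda$ and $(K_a-K_1)/(\sqrt2\lambda)$ converge to the orthonormal system
$$Q_1^\circ=e_1e_1^\top,\qquad Q_2^\circ=e_2e_2^\top,\qquad Q_a^\circ=(e_1e_a^\top+e_ae_1^\top)/\sqrt2\quad(a\ge3).$$
Write $\Delta=\Delta_c$. Fix $\lambda$ so small that $4\lambda\Delta<1/c$ and the span of the $K_a$ has an orthonormal basis $Q_1,\dots,Q_c$ with $\|Q_a-Q_a^\circ\|_F\le1/c$. The Gram matrix $G=(\langle K_a,K_b\rangle)$ is then nonsingular.

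**The alternative.** Let $\mathbb P=(1+\vartheta e_2)\nu$ and $\mathbb Q=(1-\vartheta e_2)\nu$, with $\vartheta^2=\Delta/n$. The span contains $e_2\otimes e_2$. For large $n$, Lemma 10 gives $n\rho^*\ge\Delta$ and $|f|\le1/c$. Moreover,
$$nEh_{\kappa_a}=4\Delta\,e_2^\top K_ae_2\le8\lambda\Delta,\qquad Eh_{\kappa_a}^2\to4\|K_a\|_F^2\ge4.$$
Hence $n\rho(\kappa_a)\le1/c$ for large $n$.

**The limit in $n$.** Keep $c$ fixed. Let $\Phi(x)$ list the values at $x$ of an orthonormal basis of $L_0^2(\nu)$ that starts with $e_1,\dots,e_c$. Put $\psi_i=(\Phi(x_i)-\Phi(y_i))/\sqrt2$, so that $h_{\kappa_a}(w_i,w_j)=2\psi_i^\top K_a\psi_j$.

The $\psi_i$ are bounded, with $E\psi_i=\sqrt2\vartheta e_2$ and $E\psi_i\psi_i^\top\to I$. By the central limit theorem, $n^{-1/2}\sum_i\psi_i$ and its $B$ bootstrap versions converge jointly to
$$\zeta^0=\sqrt{2\Delta}\,e_2+\omega^0,\qquad\zeta^b=\omega^b\quad(1\le b\le B),$$
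where the $\omega^b$ are independent standard Gaussian vectors. By the law of large numbers, $n^{-1}\sum_i\psi_i^\top K_a\psi_i\to\operatorname{tr}K_a$. So $nU_n^{\kappa_a}$ and its bootstrap versions converge to $2((\zeta^b)^\top K_a\zeta^b-\operatorname{tr}K_a)$.

The empirical laws of both samples converge to $\nu$. Hence $\widehat\Sigma$ converges in probability to the null covariance $8G$. The operators $\sum_{a'}(G^{-1/2})_{aa'}K_{a'}$ form an orthonormal basis of the span. The whitened vectors therefore converge jointly to $O\,Y(\zeta^b)$, where $O$ is a fixed orthogonal matrix and
$$Y(\zeta)_a=(\zeta^\top Q_a\zeta-\operatorname{tr}Q_a)/\sqrt2 .$$

**The limit in $c$.** Fix $b$ and drop it from the notation. With $Q_a^\circ$ in place of $Q_a$, the coordinates $a\ge3$ of $Y(\zeta)$ equal $\omega_1\omega_a$. For any symmetric $X$ and $\mu=E\zeta$,
$$E(\zeta^\top X\zeta-\operatorname{tr}X)^2=(\mu^\top X\mu)^2+4|X\mu|^2+2\|X\|_F^2\lesssim(1+\Delta)^2\|X\|_F^2 .$$
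Apply this to $Q_1^\circ$, $Q_2^\circ$ and each $Q_a-Q_a^\circ$. Let $\tilde\omega=(\omega',\omega_2,\dots,\omega_c)$, where $\omega'$ is a fresh standard Gaussian variable. We obtain
$$E|Y(\zeta)-\omega_1\tilde\omega|^2\lesssim(1+\Delta)^2=o(c).$$

The map $y\mapsto|(F\odot Oy)_+|$ is 1-Lipschitz and positively homogeneous. Given $\omega_1$, the vector $\operatorname{sgn}(\omega_1)\,F\odot O\tilde\omega$ is standard Gaussian in $\mathbb R^c$. The law of large numbers gives, uniformly in $F$,
$$c^{-1/2}\big|(F\odot OY(\zeta^b))_+\big|=|\omega_1^b|/\sqrt2+o_P(1),\qquad b=0,\dots,B .$$
Without selection, the right side is $|\omega_1^b|+o_P(1)$.

For each $c$, choose $n$ so large that the joint law of the $B+1$ statistics, divided by $c$, is within Lévy–Prokhorov distance $1/c$ of its limit in $n$. This can be done simultaneously for the finitely many $F$ and for the statistic without selection.

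Along any sequence of sign vectors, the $B+1$ rescaled statistics then converge to i.i.d. variables with a continuous law. The rank of the observed statistic is asymptotically uniform. The rejection probability therefore tends to $\lfloor\alpha(B+1)\rfloor/(B+1)\le\alpha$. ∎
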